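\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\dN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eff}{\mathrm{eff}}

\title{\bf Exact Optimal Scaling of Gaussian Invariant\\ Markov Chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive the high dimensional limit of Gaussian invariant samplers on near-Gaussian targets. The target need not factorize, the preconditioner may depend on the position, and the step size need not vanish. In the limit, a fixed set of coordinates follows a Gaussian autoregression that advances at the acceptance times of an explicit auxiliary chain. We prove that the asymptotic variances of ergodic estimators converge as well, which gives an optimal scaling theorem for the effective sample size itself. This removes the three limitations that Titsias, Alexopoulos, Liu and Dellaportas identify in their optimal scaling theorem, and it corrects their acceptance formula. For factorized targets, the optimal acceptance rate of Gaussian invariant MALA tends to $1$ as the total departure from Gaussianity vanishes and to $0.574$ as it grows. In between, its possible values are dense in the interval from $0.234$ to $1$.
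\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) approximates an expectation $\pi(F)$, under a target density $\pi$ on $\R^d$, by the average $\mu_n(F)=n^{-1}\sum_{i<n}F(X_i)$ along a $\pi$-invariant chain. For a stationary reversible chain, its precision is governed by the asymptotic variance
\[
\sigma_F^2=\lim_{n\to\infty}n\Var[\mu_n(F)],
\]
and $\Var_\pi[F]/\sigma_F^2$ is the effective sample size (ESS) per iteration. A Metropolis--Hastings (MH) chain at $x$ draws $y\sim q(\cdot|x)$ and moves there with probability
\[
\alpha(x,y)=1\wedge e^{R(x,y)},\qquad R(x,y)=\log\frac{\pi(y)q(x|y)}{\pi(x)q(y|x)}.
\]
Titsias et al.\ (2025) modify random walk Metropolis (RWM) and the Metropolis adjusted Langevin algorithm (MALA) so that no proposal is rejected on a Gaussian target. Their Gaussian invariant (GI) proposals, with step size $\gamma\in(0,2)$, are
\begin{align*}
\text{GI-RWM:}\quad&q(y|x)=\dN\big(y|(1-\gamma)x+\gamma\mu,(2\gamma-\gamma^2)\Sigma\big),\\
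\text{GI-MALA:}\quad&q(y|x)=\dN\big(y|x+\gamma A_x\nabla\log\pi(x),(2\gamma-\gamma^2)A_x\big).
\end{align*}
To choose $\gamma$, they study the target
\begin{equation}\label{eq:product}
\pi(x)=\prod_{i=1}^df(x_i),\qquad f(t)\propto\exp\{-t^2/2+\epsilon h(t)\},
\end{equation}
for large $d$ and small $\epsilon$. For GI-MALA with the inverse Fisher preconditioner, their Theorem 4 selects the maximizer of
\begin{equation}\label{eq:old}
(2\gamma-\gamma^2)^{\kappa d/2}\big\{2\Phi(-\epsilon K_0\sqrt d\,\gamma^{3/2}/2)-M\big\},\qquad
K_0^2=\tfrac5{12}\E_f[(h''')^2]+\tfrac14\Var_f[h''].
\end{equation}
Here $\Phi$ is the normal distribution function, $\kappa$ is a free hyperparameter and $M$ is an error allowance.

Our motivation is that \eqref{eq:old} leaves the efficiency of these samplers undetermined, for two reasons.
\begin{enumerate}
\item[(a)] Its authors point out three limitations. The target factorizes, the preconditioner is constant, and the objective is a proxy whose maximizer need not be optimal.
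\item[(b)] The acceptance formula comes from an expansion at $\gamma=0$. When $\epsilon\sqrt d$ is bounded, which is where Gaussian invariance matters most, the best step size stays away from zero.
\end{enumerate}

We address both points. Theorem \ref{thm:limit} identifies the limit of the chain at a nonvanishing step size, for dependent targets and position-dependent preconditioners. Theorem \ref{thm:var} gives the exact limit of $\sigma_F^2$, and Theorem \ref{thm:opt} shows that the ESS converges uniformly in the step size. These results cover the sampler of Titsias et al.\ (2025) for latent Gaussian models, when each observation is weakly informative.

As a second contribution we work out the consequences for \eqref{eq:product}. We obtain the exact limiting acceptance rate, which shows that $K_0^2$ must be doubled even for small $\gamma$. Theorem \ref{thm:product} describes the optimal acceptance rates and compares samplers that use zero, one and two derivatives. Theorem \ref{thm:joint} treats $\epsilon\sqrt d\to\infty$, so that for the sampler in \eqref{eq:old} no relation between $\epsilon\to0$ and $d\to\infty$ is needed.

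The rates $0.234$ and $0.574$ are due to Roberts et al.\ (1997) and Roberts and Rosenthal (1998). Those results, and extensions such as Pillai et al.\ (2012) and Dobson et al.\ (2026), concern vanishing step sizes. At a fixed step size the closest work is Pitt (2026), who studies GI-RWM around a Laplace approximation whose log error is dominated by a cubic polynomial. He obtains a Gaussian limit for a fixed block of parameters, bounds its autocorrelation time, and transfers the bound to a chain with added heavy-tailed refreshments. His limit corresponds to the case of Definition \ref{def:reduced} in which $\tau=0$ and only $w_1,w_3$ are nonzero. We allow proposals that use gradients and Hessians. These are not reversible for the reference Gaussian, and they lead to a different limit. We also allow errors of every Hermite degree, and we prove convergence of the variance for the unmodified chain. Pitt's refreshments, on the other hand, handle tails that our variance theorem excludes.

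\subsection{Outline}

Section \ref{sec:setting} describes the targets and proposals, and Section \ref{sec:reduced} constructs the auxiliary chain. Section \ref{sec:app} specializes the construction to factorized targets and latent Gaussian models. The limit theorems and the optimal scaling results are in Section \ref{sec:theory}, followed by a discussion in Section \ref{sec:disc}. The appendix contains the proofs.

\section{Near-Gaussian targets and proposals}\label{sec:setting}

All objects depend on $d$, and limits are taken as $d\to\infty$ unless stated otherwise. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $c,C$ for positive constants that do not depend on $d$. After an affine change of variables, the reference Gaussian is $\varphi=\dN(0,I)$. Put $\beta=1-\gamma$ and $\eta^2=\gamma/(2-\gamma)$ with $\eta>0$, and consider
\[
\pi(x)=e^{H(x)}\varphi(x),\qquad
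q(y|x)=\dN\big(y|\beta x+\gamma m(x),(1-\beta^2)\{I+B(x)\}\big).
\]
GI-RWM has constant $m$ and $B$. GI-MALA has $B(x)=A_x-I$ and $m(x)=x+A_x\nabla\log\pi(x)$. We assume that $\Psi=(\nabla H,m,B)$ is a locally Lipschitz map into $\R^{2d+d^2}$ that does not depend on $\gamma$, and we write $\nabla\Psi$ for its Jacobian matrix.

\begin{assumption}[A1]
$\sup_x\|B(x)\|\to0$ and $\E_\varphi\|\nabla\Psi\|^2\to0$.
\end{assumption}
\begin{assumption}[A2]
$\E_\varphi[|\Psi|^2+|\nabla\Psi|^2]$ is bounded, and the variables $e^H$ are uniformly integrable under $\varphi$.
\end{assumption}
\begin{assumption}[A3]
The matrix $\Pi$ has a fixed number $d_0$ of orthonormal rows, and $\Pi\E_\varphi[\nabla H]\to0$ and $\Pi\E_\varphi[m]\to0$.
\end{assumption}
\begin{assumption}[A4]
$\limsup_d\E_\varphi[e^{t|\Psi|^2}]<\infty$ for every $t>0$.
\end{assumption}

Thus the departure from Gaussianity is small in each direction, while its total may be of order one. The coordinates of interest are $\Pi x$, and (A2) implies that (A3) holds for most coordinates. We need (A4) only for asymptotic variances. It implies the uniform integrability in (A2); see Appendix \ref{app:var}.

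\section{The reduced chain}\label{sec:reduced}

\subsection{The log acceptance ratio and the Poisson equation}

Let $q_0(y|x)=\dN(y|\beta x,(1-\beta^2)I)$, let $Q$ be its transition operator, and let $\E_0$ denote expectation under the symmetric density $\varphi(x)q_0(y|x)$. For $g\in L^2(\varphi)$, let $g_k$ be its projection on the $k$th chaos, the span of the Hermite polynomials of total degree $k$. Then $Qg_k=\beta^kg_k$. We use the convention $0^0=1$.

With $\xi=(y-\beta x)/\sqrt{1-\beta^2}$, the linearizations of $\log(q/q_0)$ and $R$ in $(H,m,B)$ are
\begin{align*}
L(x,y)&=\eta\,m(x)^\top\xi+\tfrac12\{\xi^\top B(x)\xi-\tr B(x)\},\\
R^0(x,y)&=H(y)-H(x)+L(y,x)-L(x,y).
\end{align*}
Let $W$ be the centred solution of the Poisson equation $QW-W=\E_0[R^0|x]$, and define $D$ by
\begin{equation}\label{eq:split}
R^0(x,y)=W(y)-W(x)+D(x,y).
\end{equation}
The remainder $D$ is antisymmetric and $\E_0[D|x]=\E_0[D|y]=0$. Since $\E_0[L(x,y)|x]=0$, the Poisson equation gives, for $g$ in the $k$th chaos with $k\ge1$,
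\begin{equation}\label{eq:dual}
\E_0[L(x,y)g(y)]=(1-\beta^k)\E_\varphi[(H_k-W_k)g].
\end{equation}
We call
\[
w_k=\E_\varphi[W_k^2]^{1/2}\quad(k\ge1),\qquad\tau=\E_0[D^2]^{1/2}
\]
the \emph{parameters} of the sampler. They determine
\begin{equation}\label{eq:sigma}
\sigma^2=2\sum_k(1-\beta^k)w_k^2+\tau^2,\qquad\omega^2=\sum_k(1-\beta^k)^2w_k^2,
\end{equation}
which are the variances of $R^0$ and $\E_0[R^0|x]$ respectively.

\subsection{Definition and autocorrelation times}

\begin{definition}[Reduced chain]\label{def:reduced}
Given $\gamma\in(0,2)$, $w\in\ell^2$ and $\tau\ge0$, start from the law $\nu=\bigotimes_{k\ge1}\dN(w_k,1)$. At $U$, propose $U_k'=\beta^kU_k+\sqrt{1-\beta^{2k}}\,\zeta_k$ for all $k\ge1$, and accept with probability
\[
1\wedge\exp\{\langle w,U'-U\rangle+\tau\zeta_0-\tau^2/2\}.
\]
Here $\zeta_0,\zeta_1,\dots$ are fresh independent standard normal variables. Let $N_n$ be the number of acceptances in the first $n$ steps, and put
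\[
T_j=1+2\sum_{n\ge1}\E[\beta^{jN_n}],\qquad j\ge1.
\]
\end{definition}

The noise term has the form used in the penalty method of Ceperley and Dewing (1999). Here it arises from $D$, although the target is evaluated exactly. The next bound uses the jump chain method of Doucet et al.\ (2015), which Pitt (2026) also employs.

\begin{proposition}\label{prop:reduced}
The reduced chain is $\nu$-reversible and has acceptance rate $a=2\Phi(-\sigma/2)$. Each series $T_j$ converges absolutely. If $\gamma\le1$, then $T_j\le T_1$ and
\begin{equation}\label{eq:sandwich}
\gamma a\,e^{-\omega^2}\le\frac2{T_1+1}\le\gamma a.
\end{equation}
\end{proposition}

\subsection{Exact parameters for constant preconditioning}

\begin{proposition}\label{prop:exact}
Let $s_k=\E_\varphi[H_k^2]$.
\begin{enumerate}
\item[(i)] If $m=0$ and $B=0$, then $w_k^2=s_k$ and $\tau=0$.
\item[(ii)] If $m=\nabla H$ and $B=0$, then $w_k^2=s_k\{1-k\gamma\beta^{k-1}/(1-\beta^k)\}^2$ and $\sigma^2=\sum_ks_kv_k(\gamma)$. Here $v_1=0$ and, for $k\ge2$,
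\[
v_k(\gamma)=2(1-\beta^k)+2k\eta^2(1+\beta^k)-4k\gamma\beta^{k-1}-2k(k-1)\gamma^2\beta^{k-2}.
\]
\item[(iii)] For a constant vector $b$ and a constant symmetric matrix $\Gamma$, adding $(b^\top x+\frac12x^\top\Gamma x,\,b,\,\Gamma)$ to $(H,m,B)$ leaves $R^0$ unchanged.
\end{enumerate}
\end{proposition}

For example, $v_3=8\gamma^3$ and $v_4=\gamma^3(52-60\gamma+18\gamma^2)/(2-\gamma)$.

\section{Application to factorized and latent Gaussian models}\label{sec:app}

For the target \eqref{eq:product} we use the following condition.

\begin{assumption}[A5]
$h\in C^3$ is not a polynomial of degree at most two, $h''$ is bounded, and $h'''$ grows at most polynomially.
\end{assumption}

Let $c_k$ be the coefficients of $h$ in the orthonormal Hermite basis. We consider (a) GI-RWM with the mean and covariance of $\pi$, (b) GI-MALA with the inverse Fisher matrix $(1-\epsilon\E_f[h''])^{-1}I$, and (c) GI-MALA with $A_x=[-\nabla^2\log\pi(x)]^{-1}$.

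\begin{proposition}\label{prop:product}
Assume (A5) and $\epsilon\sqrt d\to\lambda<\infty$, and let $\Pi$ select the first $d_0$ coordinates. Each of the three samplers satisfies (A1)--(A4). Whenever $\gamma_d\to\gamma\in(0,2)$, its parameters converge in $\ell^2\times\R$ to $\lambda(\bar w(\gamma),\bar\tau(\gamma))$, where $\bar w,\bar\tau$ do not depend on $\lambda$. Define $\bar\sigma,\bar\omega$ from them by \eqref{eq:sigma}. Then $\bar\sigma$ is continuous and positive, and
\[
\bar\sigma^2(\gamma)\sim K^2\gamma^p,\qquad\bar\omega(\gamma)=o(\bar\sigma(\gamma))\qquad\text{as }\gamma\to0,
\]
with the values in Table \ref{tab}. If instead $h$ is a polynomial that is bounded above, then (A1)--(A3), the convergence of the parameters and the formulas for $\bar\sigma^2$ still hold for (a) and (b).
\end{proposition}

\begin{table}[h]
\centering
\caption{Limiting variance of the log acceptance ratio, divided by $\lambda^2$.}\label{tab}
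\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\toprule
Sampler&$\bar\sigma^2(\gamma)$&$p$&$K^2$\\
\midrule
(a) GI-RWM&$2\sum_{k\ge3}c_k^2(1-\beta^k)$&1&$2\sum_{k\ge3}kc_k^2$\\
(b) Fisher GI-MALA&$\sum_{k\ge3}c_k^2v_k(\gamma)$&3&$\frac56\E_\varphi[(h''')^2]+\frac12\Var_\varphi[h'']$\\
(c) Hessian GI-MALA&$\E_0[r_c^2]$, see \eqref{eq:rc}&1&$5\E_\varphi[(h''')^2]$\\
\bottomrule
\end{tabular}
\end{table}

Titsias et al.\ (2025) ask both that $h$ be a polynomial of degree at least four and that $(\log f)'$ be Lipschitz. These conditions are incompatible for $\epsilon>0$, so Proposition \ref{prop:product} treats them separately. In case (b), $K^2$ is twice the limit of their $K_0^2$. For $h(t)=-t^4$, the variance in \eqref{eq:old} tends to $312\lambda^2\gamma^3$, whereas the exact limit is $24\lambda^2v_4(\gamma)$. The ratio of the latter to the former tends to $2$ as $\gamma\to0$ and equals $10/13$ at $\gamma=1$.

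Now consider the latent Gaussian target proportional to $\exp\{\epsilon\sum_ig_i(\theta_i)\}\dN(\theta|0,\Sigma_0)$. For this model their GI-MALA uses the preconditioner $(\Sigma_0^{-1}+\delta I)^{-1}$, where $\delta=-\epsilon d^{-1}\sum_ig_i''(\theta_i)$ depends on the position.

\begin{proposition}\label{prop:latent}
Let $\Sigma_0$ be a nonsingular correlation matrix with uniformly bounded absolute row sums. Suppose that $\epsilon\sqrt d$ is bounded, $g_i\in C^3$, and $|g_i'(0)|,|g_i''|,|g_i'''|\le C$. Then (A1)--(A4) hold for $x=\Sigma_0^{-1/2}\theta$ and $\Pi x=\theta_1$. Whenever $\gamma_d\to\gamma\in(0,2)$, the parameters differ by $o(1)$ from those of Proposition \ref{prop:exact}(ii) with
\[
s_k=\epsilon^2\sum_{i,j}c_{ik}c_{jk}\{(\Sigma_0)_{ij}\}^k.
\]
Here $c_{ik}$ are the orthonormal Hermite coefficients of $g_i(t)-\bar gt^2/2$, and $\bar g=d^{-1}\sum_i\E_\varphi[g_i'']$.
\end{proposition}

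\section{Theory}\label{sec:theory}

Throughout, the MH chain starts from $\pi$, and $N_n^d$ counts its acceptances in the first $n$ steps.

\subsection{Scaling limit}

\begin{theorem}\label{thm:limit}
Assume (A1)--(A3). Suppose that $\gamma_d\to\gamma\in(0,2)$ and that the parameters converge to $(w,\tau)$ in $\ell^2\times\R$. Let $(Z_n)$ be the stationary Gaussian autoregression in $\R^{d_0}$ with coefficient $\beta$ and marginal $\dN(0,I)$, independent of the reduced chain. Then
\[
(N_n^d,\Pi X_n)_{n\ge0}\longrightarrow(N_n,Z_{N_n})_{n\ge0}
\]
in finite-dimensional distributions. In particular, the acceptance rate tends to $2\Phi(-\sigma/2)$.
\end{theorem}

Convergence of the parameters can always be arranged by passing to a subsequence, as the proof shows.

\subsection{Asymptotic variance of the estimators}

Theorem \ref{thm:limit} controls each autocovariance but not their sum. We control the sum by a Nash-type inequality, following the method of Liggett (1991) and the comparison approach of Andrieu et al.\ (2022). No spectral gap is required.

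\begin{theorem}\label{thm:var}
Assume the conditions of Theorem \ref{thm:limit} and (A4). Let $F(x)=G(\Pi x)$, where $G$ is a fixed, almost everywhere continuous function with $|G(z)|\le Ce^{C|z|}$. Then
\[
\sigma_F^2\longrightarrow\sum_{j\ge1}T_j\,\E[G_j(Z_0)^2]<\infty,
\]
where $G_j$ is the $j$th chaos component of $G$.
\end{theorem}

This includes moments, exponentials and tail probabilities of the selected coordinates.

\subsection{Optimal scaling}

We optimize over $\gamma\in(0,1]$. In this range $T_j\le T_1$, so linear functions have the smallest limiting ESS. Let $F$ be the first coordinate of $\Pi x$ and put $\eff_d(\gamma)=\Var_\pi[F]/\sigma_F^2$. A sequence $\gamma_d^*$ is \emph{optimal} if $\eff_d(\gamma_d^*)/\sup_\gamma\eff_d(\gamma)\to1$.

\begin{theorem}\label{thm:opt}
Assume (A1)--(A4). Suppose that the parameters converge to a limit $(w(\gamma),\tau(\gamma))$ whenever $\gamma_d\to\gamma\in(0,1]$. Then $\eff(\gamma)=1/T_1(\gamma)$ is continuous, attains its maximum, and
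\[
\sup_{0<\gamma\le1}|\eff_d(\gamma)-\eff(\gamma)|\longrightarrow0.
\]
Every limit point $\gamma^*$ of an optimal sequence maximizes $\eff$. Along the corresponding subsequence, the acceptance rate tends to $2\Phi(-\sigma(\gamma^*)/2)$.
\end{theorem}

The criterion has no free hyperparameter, and \eqref{eq:sandwich} bounds it on both sides in closed form. In the setting of Proposition \ref{prop:product}, let $\eff^*(\lambda)$ be its maximum and let $a^*(\lambda)$ be the acceptance rate at any maximizer. Let $u_p$ maximize $(2u)^{2/p}\Phi(-u)$ over $u>0$, and let $C_p$ be the maximum. The rates $a_p=2\Phi(-u_p)$ are $a_1\approx0.234$ and $a_3\approx0.574$.

\begin{theorem}\label{thm:product}
Under (A5), the samplers of Table \ref{tab} have the following properties.
\begin{enumerate}
\item[(i)] As $\lambda\to0$, we have $\gamma^*\to1$, $a^*(\lambda)\to1$ and $\eff^*(\lambda)=1-2\Phi'(0)\bar\sigma(1)\lambda+o(\lambda)$.
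\item[(ii)] As $\lambda\to\infty$, we have $a^*(\lambda)\to a_p$ and $\eff^*(\lambda)\sim C_p(K\lambda)^{-2/p}$.
\item[(iii)] For sampler (b), every number in $[a_1,1]$ is a limit of optimal rates $a^*(\lambda)$ as $h$ and $\lambda$ vary.
\end{enumerate}
\end{theorem}

By (iii), the practice of tuning GI-MALA to a rate above $0.574$ is not valid for every near-Gaussian target. Parts (i) and (ii) show that derivatives do not always help. Since $v_k(1)=2(k+1)$ for $k\ge3$, sampler (b) loses at least twice as much ESS as (a), to first order in $\lambda$. For large $\lambda$, sampler (b) is the best of the three. In that limit the ESS of (c) is at most one fifth of that of (a), because $\E_\varphi[(h''')^2]=\sum_kk(k-1)(k-2)c_k^2$.

Part (ii) takes $d\to\infty$ before $\lambda\to\infty$. For the sampler in \eqref{eq:old}, the two limits may be taken together.

\begin{theorem}\label{thm:joint}
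Consider sampler (b) under (A5), with $\epsilon\to0$ and $\epsilon\sqrt d\to\infty$. Then
\[
\sup_{0<\gamma\le1}\eff_d(\gamma)\sim C_3(K\epsilon\sqrt d)^{-2/3},
\]
and the acceptance rate along every optimal sequence tends to $a_3$.
\end{theorem}

\section{Discussion}\label{sec:disc}

On a near-Gaussian target, the Poisson equation of the Gaussian autoregression splits the log acceptance ratio into a potential and an independent noise. These two parts determine the limiting acceptance rate, autocorrelations and ESS of a Gaussian invariant sampler.

Our results concern stationary chains and finitely many coordinates, and they give no rate of convergence in $d$. For polynomial $h$ we obtain the scaling limit but make no claim about asymptotic variances. It would be useful to extend Theorem \ref{thm:joint} to dependent targets, and to use \eqref{eq:sandwich} as a criterion for designing position-dependent preconditioners.

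\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.} 50, 3592--3618.

Ceperley, D. M. and Dewing, M. (1999). The penalty method for random walks with uncertain energies. \emph{J. Chem. Phys.} 110, 9812--9820.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 1--40.

Dobson, P., Sanz-Serna, J. M. and Zygalakis, K. C. (2026). Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586.

Doucet, A., Pitt, M. K., Deligiannidis, G. and Kohn, R. (2015). Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. \emph{Biometrika} 102, 295--313.

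Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104, 1--19.

Liggett, T. M. (1991). $L_2$ rates of convergence for attractive reversible nearest particle systems: the critical case. \emph{Ann. Probab.} 19, 935--959.

Nourdin, I. and Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.

Pillai, N. S., Stuart, A. M. and Thi\'ery, A. H. (2012). Optimal scaling and diffusion limits for the Langevin algorithm in high dimensions. \emph{Ann. Appl. Probab.} 22, 2320--2356.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 167--241.

Pitt, M. K. (2026). Autoregressive proposals based upon Laplace approximations. arXiv:2612.17215.

Roberts, G. O., Gelman, A. and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.} 7, 110--120.

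Roberts, G. O. and Rosenthal, J. S. (1998). Optimal scaling of discrete approximations to Langevin diffusions. \emph{J. R. Stat. Soc. B} 60, 255--268.

Titsias, M. K., Alexopoulos, A., Liu, S. and Dellaportas, P. (2025). Gaussian invariant Markov chain Monte Carlo. arXiv:2506.21511.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\endgroup

\appendix
\section{Proofs}

Let $P$ be the MH kernel and let $\mathcal E(g)=\frac12\E[\{g(X_1)-g(X_0)\}^2]$. Put $\bar F=F-\pi(F)$, and let $\mu_F$ be the spectral measure of $\bar F$ under $P$. We use the standard formulas (Kipnis and Varadhan, 1986)
\begin{equation}\label{eq:kv}
\sigma_F^2+\Var_\pi[F]=\int\frac{2}{1-t}\,\mu_F(dt)=2\sup_{g\in L^2(\pi)}\frac{\pi(\bar Fg)^2}{\mathcal E(g)}.
\end{equation}
The choice $g=F$ gives
\begin{equation}\label{eq:esjd}
\frac{2\,\eff_d}{1+\eff_d}\le\frac{\mathcal E(F)}{\Var_\pi[F]}.
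\end{equation}

\subsection{Proof of Proposition \ref{prop:reduced}}

The proposal is reversible for $\bigotimes_k\dN(0,1)$, with respect to which $\nu$ has density proportional to $e^{\langle w,U\rangle}$. A Gaussian shift shows that $b(z)=\E[1\wedge e^{z+\tau\zeta_0-\tau^2/2}]$ satisfies $b(z)=e^zb(-z)$. This proves reversibility.

In stationarity the log acceptance ratio equals $-\sigma^2/2+\omega V+\sqrt{\sigma^2-\omega^2}\,V'$, where $V,V'$ are standard normal, $\omega V$ is a function of $U$, and $V'$ is independent of $U$. Hence $a=2\Phi(-\sigma/2)$. Let $a(U)$ be the conditional acceptance probability. Then $\log a(U)$ is an $\omega$-Lipschitz function of $V$. Any such function $g$ satisfies $\E[e^{\pm(g-\E g)}]\le e^{\omega^2/2}$, so
\[
\E_\nu[1/a(U)]\le e^{\omega^2}/a.
\]

The chain of accepted states has a kernel $\widetilde P$ that is reversible for $\tilde\nu(dU)=a(U)\nu(dU)/a$. The mean holding time at $U$ is $g(U)=1/a(U)$. Therefore, for $0\le z<1$,
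\[
\sum_{n\ge0}\E[z^{N_n}]=\sum_{i\ge0}z^i\nu(\widetilde P^ig)=a\langle g,(I-z\widetilde P)^{-1}g\rangle_{\tilde\nu}.
\]
The operator $(I-z\widetilde P)^{-1}$ is positive and has norm $(1-z)^{-1}$, attained on constants. Since $\tilde\nu(g)=1/a$ and $a\tilde\nu(g^2)=\E_\nu[1/a(U)]$, the sum lies between $1/\{a(1-z)\}$ and $e^{\omega^2}/\{a(1-z)\}$. Taking $z=|\beta|$ gives absolute convergence, with a bound uniform in $j$. For $\gamma\le1$, taking $z=\beta$ gives \eqref{eq:sandwich}, and $T_j\le T_1$ holds term by term.\qed

\subsection{Proof of Proposition \ref{prop:exact}}

In (i), $L=0$, so $W=H-\E_\varphi[H]$ and $D=0$.

In (ii), $L(x,y)=\nabla H(x)^\top(y-\beta x)/(1+\beta)$. For $g$ in the $k$th chaos, integration by parts in $y$ gives
\[
\E_0[L(x,y)g(y)]=\gamma\E_0[\nabla H(x)^\top\nabla g(y)]=k\gamma\beta^{k-1}\E_\varphi[H_kg].
\]
Together with \eqref{eq:dual}, this yields $w_k$. The contribution of $H_k$ to $R^0$ lies in the $k$th chaos of $(x,\xi)$. By orthogonality, it suffices to compute $\sigma^2$ for $H=H_k$ and $s_k=1$. In that case
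\[
\E_0[\{H(y)-H(x)\}^2]=2(1-\beta^k),\qquad\E_0[L^2]=k\eta^2,\qquad\E_0[L(x,y)H(y)]=k\gamma\beta^{k-1}.
\]
Integrating by parts in $y$ given $x$, and then in $x$ given $y$, we find
\begin{align*}
\E_0[L(x,y)L(y,x)]&=\eta^2\E_0\big[\nabla H(x)^\top\{\nabla^2H(y)(x-\beta y)-\beta\nabla H(y)\}\big]\\
&=k(k-1)\gamma^2\beta^{k-2}-k\eta^2\beta^k,
\end{align*}
where the first term is absent for $k=1$. Expanding $\E_0[(R^0)^2]$ gives $v_k$.

For (iii), note that $R^0$ is linear in $(H,m,B)$. With $\xi'=(x-\beta y)/\sqrt{1-\beta^2}$, the claim follows from $\eta(\xi'-\xi)=x-y$ and $xx^\top+\xi\xi^\top=yy^\top+\xi'\xi'^\top$.\qed

\subsection{Proof of Proposition \ref{prop:product}}

\emph{Assumptions.} In each case $m(x)_i=\epsilon m_\epsilon(x_i)$ and $B(x)=\epsilon\operatorname{diag}(b_\epsilon(x_i))$. As $\epsilon\to0$, the pair $(m_\epsilon,b_\epsilon)$ converges pointwise to
\[
\text{(a) }(\E_\varphi h',\E_\varphi h''),\qquad\text{(b) }(h'-t\E_\varphi h'',\E_\varphi h''),\qquad\text{(c) }(h'-th'',h'').
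\]
For (a) this follows from $\E_f[t]=\epsilon\E_f[h']$ and $\E_f[t^2]=1+\epsilon\E_f[th']$. For (c) the pair equals $(h'-th'',h'')/(1-\epsilon h'')$, and for (b) one replaces $h''$ by $\E_f[h'']$.

By (A5), $|m_\epsilon(t)|\le C(1+|t|)$, $|b_\epsilon|\le C$, and both derivatives are bounded by a fixed polynomial. Thus $|\Psi|^2\le C(1+|x|^2/d)$, which gives (A4). The columns of $\nabla\Psi$ are orthogonal, and the $i$th has norm at most $\epsilon\psi(x_i)$ for a fixed polynomial $\psi$. This gives (A2), and (A1) follows from
\[
\E_\varphi\|\nabla\Psi\|^2\le\epsilon^2(d\,\E_\varphi[\psi^4])^{1/2}\to0.
\]
The quantities in (A3) are $O(\epsilon)$. If $h$ is a polynomial bounded above, then $m_\epsilon$ has a polynomial bound in (a) and (b), and the same arguments give everything except (A4) and uniform integrability. The latter follows from
\[
\E_\varphi[e^{2H}]=\big(\E_\varphi[e^{2\epsilon h}]/\E_\varphi[e^{\epsilon h}]^2\big)^d=\{1+O(\epsilon^2)\}^d.
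\]

\emph{Parameters.} We have $R^0=\epsilon\sum_ir_\epsilon(x_i,y_i)$, a sum of independent centred terms. As a function of $(x_i,\xi_i)$, $r_\epsilon$ converges in $L^2$ by dominated convergence. The decomposition \eqref{eq:split} acts on each term separately and is continuous in $L^2$ and in $\gamma\in(0,2)$. So the parameters converge as stated, and $\bar\sigma$ is continuous. Proposition \ref{prop:exact}(iii) removes the Hermite components of degrees one and two. Parts (i) and (ii) then give $\bar\sigma^2$ in the first two rows of Table \ref{tab}.

\emph{Small steps and positivity.} For (a), the claims follow from the series and from $\bar\omega^2\le\gamma^2\sum_kk^2c_k^2$. For the other cases put $\bar h(t)=h(t)-t^2\E_\varphi[h'']/2$ and
\[
\rho_h(x,y)=h(y)-h(x)-\tfrac12\{h'(x)+h'(y)\}(y-x)+\tfrac12\eta^2\{h'(y)-h'(x)\}(x+y).
\]
Substitution shows that the limit of $r_\epsilon$ is $\rho_{\bar h}$ in case (b), and in case (c) it is
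\begin{equation}\label{eq:rc}
r_c=\rho_h+\tfrac12\{h''(y)-h''(x)\}\Big\{\frac{(y-x)^2}{1-\beta^2}-1\Big\}-\tfrac12\eta^2\{y^2h''(y)-x^2h''(x)\}.
\end{equation}
Their $y$-derivatives at $y=x$ are $\eta^2x\bar h''(x)$ and $-\frac12(1+\eta^2x^2)h'''(x)$. Neither vanishes identically, so $\bar\sigma>0$.

By the error formula for the trapezoidal rule, the part of $\rho_h$ without the factor $\eta^2$ equals $-h'''(t)(y-x)^3/12$ for some $t$ between $x$ and $y$. Since $y-x=-\gamma x+\sqrt{2\gamma-\gamma^2}\,\xi$, dominated convergence gives, in $L^2$ as $\gamma\to0$,
\begin{equation}\label{eq:rstar}
\frac{\rho_{\bar h}}{\gamma^{3/2}}\to r_*=-\frac{\sqrt2}6h'''(x)\xi^3+\frac{\sqrt2}2x\bar h''(x)\xi,\qquad
\frac{r_c}{\gamma^{1/2}}\to\frac{h'''(x)(\xi^3-\xi)}{\sqrt2}.
\end{equation}
Both limits are odd in $\xi$, so $\bar\omega=o(\bar\sigma)$. Their second moments are the stated values of $K^2$. For $r_*$ this uses $\E_\varphi[x^2(\bar h'')^2]=\E_\varphi[(\bar h'')^2]+2\E_\varphi[x\bar h''h''']$.\qed

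\subsection{Proof of Proposition \ref{prop:latent}}

In the variable $x$ we have $B=(I+\delta\Sigma_0)^{-1}-I$ and $m=(I+B)\nabla H-Bx$. Moreover $\|\Sigma_0\|\le C$, $|\delta|\le C\epsilon$ and $|\nabla\delta|\le C\epsilon/\sqrt d$. It follows that
\[
\|B\|\le C\epsilon,\qquad|\Psi|\le C\epsilon(\sqrt d+|x|),\qquad\|\nabla\Psi\|\le C\epsilon(1+|x|/\sqrt d).
\]
Since $|\nabla\Psi|\le\sqrt d\,\|\nabla\Psi\|$, these bounds give (A1), (A2) and (A4).

Let $\bar\delta=\E_\varphi[\delta]=-\epsilon\bar g$ and $\widetilde H=H+\bar\delta x^\top\Sigma_0x/2$. Gaussian concentration gives $\delta-\bar\delta=O(\epsilon/\sqrt d)$ in $L^4(\varphi)$, and $\|B+\bar\delta\Sigma_0\|\le C(|\delta-\bar\delta|+\epsilon^2)$. Hence $|B+\bar\delta\Sigma_0|$ and $|m-\nabla\widetilde H|$ tend to zero in $L^2(\varphi)$. Now (A3) follows from
\[
\Pi\E_\varphi[\nabla\widetilde H]=\Pi\E_\varphi[\nabla H]=\epsilon\sum_i(\Sigma_0)_{1i}\E_\varphi[g_i']=O(\epsilon).
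\]
By Proposition \ref{prop:exact}(iii), $R^0$ differs by $o(1)$ in $L^2$ from its value at $(\widetilde H,\nabla\widetilde H,0)$. Finally, the $k$th orthonormal Hermite polynomials of $\theta_i$ and $\theta_j$ have covariance $\{(\Sigma_0)_{ij}\}^k$, so $\E_\varphi[\widetilde H_k^2]=s_k$.\qed

\subsection{Proof of Theorem \ref{thm:limit}}

\emph{Step 1: the tree of proposals.} Fix a pattern $(i_1,\dots,i_n)\in\{0,1\}^n$, where $1$ means acceptance. Form a tree on $\{0,\dots,n\}$ in which the parent $t^-$ of $t\ge1$ is the largest $s<t$ with $i_s=1$, or $0$ if there is none. Under $\mathbb P_0$, draw $x_0\sim\varphi$ and successively $x_t\sim q_0(\cdot|x_{t^-})$. Define $\mathbb P_1$ in the same way from $\pi$ and $q$. A subscript $t$ on a function of two variables means evaluation at $(x_{t^-},x_t)$. With $\Lambda(x,y)=\log\{q(y|x)/q_0(y|x)\}$,
\[
S=\log\frac{d\mathbb P_1}{d\mathbb P_0}=H(x_0)+\sum_{t=1}^n\Lambda_t.
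\]
The law of the MH chain, restricted to this pattern, is obtained by weighting $\mathbb P_1$ by
\[
\prod_t(1\wedge e^{R_t})^{i_t}\{1-(1\wedge e^{R_t})\}^{1-i_t}
\]
and reading the states along the path of accepted vertices. This weight is a bounded continuous function of $(R_t)$.

The same representation holds for $(N_n,Z_{N_n})$. There $R_t$ is replaced by
\[
\widetilde R_t=\langle w,U^{(t)}-U^{(t^-)}\rangle+\tau\zeta^{(t)}-\tau^2/2,
\]
where $U^{(0)}\sim\nu$, each child is drawn from the reduced proposal, and the $\zeta^{(t)}$ are independent standard normal. The vectors $\Pi x_t$ are replaced by an independent stationary Gaussian autoregression on the tree. It therefore suffices to show that $(R_t,\Pi x_t)_t$ converges under $\mathbb P_1$ to this Gaussian vector. Since the limit is specified, we may pass to subsequences freely.

\emph{Step 2: joint normality.} We claim that, along a subsequence, the variables
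\begin{equation}\label{eq:list}
H(x_t)-\E_\varphi[H],\qquad L(x_{t^-},x_t),\qquad L(x_t,x_{t^-}),\qquad\Pi x_t
\end{equation}
converge jointly under $\mathbb P_0$ to a centred Gaussian vector, and that their covariances converge to those of the limit. The principle that small Hessians yield normality is that of Chatterjee (2009).

We use Theorem 6.3.1 of Nourdin and Peccati (2012). Let $\mathcal I_k$ denote the multiple Wiener integral and let $f_{k,d}$ be symmetric tensors. Suppose that $k!|f_{k,d}|^2$ converges for each $k$, that the tails of $\sum_kk!|f_{k,d}|^2$ tend to zero uniformly in $d$, and that the contractions satisfy $|f_{k,d}\otimes_jf_{k,d}|\to0$ for $1\le j<k$. Then $\sum_{k\ge1}\mathcal I_k(f_{k,d})$ converges to the centred normal law with the limiting variance.

By (A2) and $\E_\varphi|\nabla g|^2=\sum_kk\E_\varphi[g_k^2]$, the variables \eqref{eq:list} have bounded variances and uniformly small chaos tails. The same is then true of $R^0$ and $W$, which also shows that the parameters are relatively compact. Pass to a subsequence along which the covariances of \eqref{eq:list} within each chaos converge. It remains to check the contractions.

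For a tensor $f$ with at least two indices, let $[f]$ be the largest operator norm of a matrix obtained by splitting the indices into two nonempty groups. This norm is invariant under permutations of the indices and under an isometric embedding applied to each index. In particular, symmetrization does not increase it. For symmetric $f$ we have $|f\otimes_jf|\le[f]\,|f|$.

Let $M(x)$ be a matrix-valued function in $L^2(\varphi)$, and interpret $\E_\varphi[\nabla^jM]$ by Gaussian integration by parts. For $j\ge1$, take independent $Y_1,\dots,Y_j\sim\varphi$ and put $X=j^{-1/2}\sum_lY_l$. Integrating by parts once in each $Y_l$ gives
\[
\E_\varphi[\nabla^jM]=j^{j/2}\E[M(X)\otimes Y_1\otimes\dots\otimes Y_j].
\]
Consider a split that separates the row index of $M$ from its column index. At a pair of unit tensors, the resulting bilinear form equals $j^{j/2}\E[V^\top M(X)V']$. Here $V,V'$ are vector-valued multilinear polynomials in the $Y_l$ with $\E|V|^2=\E|V'|^2=1$. By Gaussian hypercontractivity, their fourth moments are bounded in terms of $j$ alone. H\"older's inequality therefore bounds the norm of this split by
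\begin{equation}\label{eq:flat}
C(j)\,(\E_\varphi\|M\|^2)^{1/2}.
\end{equation}
The bound is immediate for $j=0$.

Up to constant factors and symmetrization, the $k$th chaos kernels of $H(x)$, $m(x)^\top\xi$ and $\xi^\top B(x)\xi-\tr B(x)$ are
\[
\E_\varphi[\nabla^kH],\qquad\E_\varphi[\nabla^{k-1}m],\qquad\E_\varphi[\nabla^{k-2}B].
\]
The derivative indices refer to $x$ and the others to $\xi$. Let $k\ge2$. Every split of the first tensor is covered by \eqref{eq:flat} with $M=\nabla^2H$, and every split of the second with $M=\nabla m$. A split of the third either separates the two indices of $B$, or separates that pair from a derivative index. Take $M=B$ in the first case and the $d^2\times d$ matrix $M=\nabla B$ in the second. By (A1), $[f]\to0$ for all three kernels.

For either orientation of an edge, $(x,\xi)$ is the image of the standard Gaussian vector generating the tree under a matrix with orthonormal rows. Thus $[f]\to0$ for every kernel of order at least two of every linear combination of \eqref{eq:list}. The cited theorem and the Cram\'er--Wold device prove the claim.

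\emph{Step 3: linearization.} With $\widetilde B=B(I+B)^{-1}$,
\[
\Lambda=\tfrac12(\xi^\top\widetilde B\xi-\tr\widetilde B)+\eta m^\top(I+B)^{-1}\xi+\tfrac12\{\tr\widetilde B-\log\det(I+B)\}-\tfrac12\eta^2m^\top(I+B)^{-1}m.
\]
Since $\sup_x\|B\|\to0$ and $\E_\varphi|\Psi|^2$ is bounded,
\[
\Lambda=L-\tfrac14|B|^2-\tfrac12\eta^2|m|^2+o(1)
\]
in $\mathbb P_0$-probability. The Gaussian Poincar\'e inequality and (A1) show that $|B|$ and $|m|$ have vanishing variances. Hence $\Lambda=L-\frac12\E_0[L^2]+o(1)$, and so $R_t=R_t^0+o(1)$, in probability.

The variable $H-\E_\varphi[H]$ has a normal limit. Uniform integrability and $\E_\varphi[e^H]=1$ then force $\E_\varphi[H]+\frac12\Var_\varphi[H]\to0$. Put $S^0=H(x_0)-\E_\varphi[H]+\sum_tL_t$. Its summands are martingale differences, so $S=S^0-\frac12\Var[S^0]+o(1)$ in probability. We may now apply Le Cam's third lemma (van der Vaart, 1998, Example 6.7). Under $\mathbb P_1$, the vector $(R_t,\Pi x_t)_t$ has a Gaussian limit. Its covariance is the limiting $\mathbb P_0$-covariance of $(R_t^0,\Pi x_t)_t$, and its mean is the limiting covariance of that vector with $S^0$.

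\emph{Step 4: identification.} We compute under $\mathbb P_0$ with the parameters at dimension $d$, and then let $d\to\infty$. Deleting the edge $(t^-,t)$ leaves two components. By the Markov property, $D_t$ has conditional mean zero given either one. So it is uncorrelated with any function of one vertex or of another edge. Also
\[
\Cov\{W(x_s),W(x_t)\}=\sum_kw_k^2\beta^{k\operatorname{dist}(s,t)},
\]
which is the covariance of $\langle w,U^{(s)}\rangle$ and $\langle w,U^{(t)}\rangle$. By \eqref{eq:split}, $(R_t^0)$ and $(\widetilde R_t)$ have the same covariance.

For the means, antisymmetry and the orthogonality just noted give
\[
\Cov(S^0,D_t)=\tfrac12\E_0[\{L(x,y)-L(y,x)\}D]=-\tfrac12\E_0[R^0D]=-\tau^2/2.
\]
Let the vertex $t$ have depth $l$. Only $H(x_0)$ and the $l$ edges from the root to $t$ contribute to $\Cov\{S^0,W_k(x_t)\}$. By \eqref{eq:dual}, this covariance equals
\[
\beta^{kl}\E_\varphi[H_kW_k]+(1-\beta^{kl})\E_\varphi[(H_k-W_k)W_k]=\E_\varphi[(H_k-W_k)W_k]+\beta^{kl}w_k^2.
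\]
The first term does not depend on $t$, so it cancels in differences. The second sums over $k$ to $\E\langle w,U^{(t)}\rangle$. Thus $\Cov(S^0,R_t^0)=\E[\widetilde R_t]$.

Finally, $\E_\varphi[Hx]=\E_\varphi[\nabla H]$ and $\E_0[L(x,y)y]=\gamma\E_\varphi[m]$, and \eqref{eq:dual} gives $\E_\varphi[Wx]=\E_\varphi[\nabla H-m]$. The covariances of $\Pi x_s$ with $S^0$ and with each $R_t^0$ are therefore bounded linear combinations of $\Pi\E_\varphi[\nabla H]$ and $\Pi\E_\varphi[m]$. They tend to zero by (A3). In the limit, $(\Pi x_t)$ is thus a centred Gaussian autoregression on the tree, independent of $(R_t)$.\qed

\subsection{Proof of Theorem \ref{thm:var}}\label{app:var}

\emph{Step 1: exponential moments.} We show that for every real $s$,
\begin{equation}\label{eq:exp}
\limsup_d\E_\varphi[e^{sH}]<\infty,\qquad\limsup_d\E_0[e^{s\Lambda}]<\infty.
\end{equation}
The Maurey--Pisier inequality (Pisier, 1986) implies $\E_\varphi[e^{g-\E_\varphi g}]\le\E_\varphi[e^{2|\nabla g|^2}]$. By (A4), every exponential moment of $H-\E_\varphi[H]$ is bounded for large $d$. So is $\E_\varphi[H]=-\log\E_\varphi[e^{H-\E_\varphi H}]$. This proves the first bound from (A4) alone.

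For the second, condition on $x$ and work in an eigenbasis of $B(x)$, with eigenvalues $b_i$. For large $d$,
\[
\E_0[e^{s\Lambda}|x]=\prod_i\frac{(1+b_i)^{(1-s)/2}}{\{1+(1-s)b_i\}^{1/2}}\exp\Big\{\frac{s(s-1)\eta^2m_i^2}{2+2(1-s)b_i}\Big\}\le e^{C(|B|^2+|m|^2)},
\]
because the terms linear in $b_i$ cancel in the logarithm of the prefactor. Now apply (A4).

\emph{Step 2: a Nash-type inequality.} For large $d$ and all $g$ with $\pi(g^8)\le C$, we claim that
\begin{equation}\label{eq:nash}
\Var_\pi[g]\le C'\mathcal E(g)^{2/3}.
\end{equation}
First, $\E_\varphi[g^4]\le\{\pi(g^8)\E_\varphi[e^{-H}]\}^{1/2}$ is bounded. Put $\vartheta=\sqrt{2/3}$, $\tilde g=g-\E_\varphi[g]$ and $\Delta=g(y)-g(x)$. H\"older's inequality gives
\[
\Var_\pi[g]\le\E_\varphi[e^H\tilde g^2]\le\E_\varphi[\tilde g^2]^\vartheta\big\{\E_\varphi[\tilde g^4]\,\E_\varphi[e^{2H/(1-\vartheta)}]\big\}^{(1-\vartheta)/2}.
\]
The chaos expansion gives $2(1-|\beta|)\E_\varphi[\tilde g^2]\le\E_0[\Delta^2]$. Next, $2\mathcal E(g)=\E_0[\varrho\Delta^2]$ with $\varrho=e^{H(x)+\Lambda(x,y)}\wedge e^{H(y)+\Lambda(y,x)}$. A second use of H\"older's inequality gives
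\[
\E_0[\Delta^2]\le\{2\mathcal E(g)\}^\vartheta\big\{\E_0[\Delta^4]\,\E_0[\varrho^{-2\vartheta/(1-\vartheta)}]\big\}^{(1-\vartheta)/2}.
\]
In both displays the last factor is bounded, by \eqref{eq:exp}. This proves \eqref{eq:nash}.

\emph{Step 3: summing the autocovariances.} By \eqref{eq:exp} and the growth of $G$, $\pi(\bar F^8)$ is bounded. The operator $(I+P)/2$ is a contraction on $L^8(\pi)$, so \eqref{eq:nash} applies to $g_n=\{(I+P)/2\}^n\bar F$. With $b_n=\pi(g_n^2)$, the spectral theorem gives
\[
b_n-b_{n+1}\ge\mathcal E(g_n)/2\ge cb_n^{3/2}.
\]
Thus $b_{n+1}^{-1/2}-b_n^{-1/2}\ge c/2$ as long as $b_{n+1}>0$, and $b_n\le Cn^{-2}$. Since $\{(1+t)/2\}^{2n}\ge1/4$ for $t\ge1-1/n$, we obtain
\[
\mu_F([1-1/n,1])\le Cn^{-2},
\]
uniformly in large $d$. Hence $(1-t)^{-1}$ is uniformly integrable under the measures $\mu_F$.

By Theorem \ref{thm:limit} and the $L^8$ bound,
\[
\int t^n\mu_F(dt)\longrightarrow\Cov\{G(Z_0),G(Z_{N_n})\}=\sum_{j\ge1}\E[G_j(Z_0)^2]\,\E[\beta^{jN_n}].
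\]
So $\mu_F$ converges weakly on $[-1,1]$ to a measure $\mu$ with these moments. Uniform integrability and \eqref{eq:kv} give $\sigma_F^2\to\int(1+t)(1-t)^{-1}\mu(dt)$. The moments are absolutely summable by the proof of Proposition \ref{prop:reduced}. Abel summation identifies the integral with $\sum_jT_j\E[G_j(Z_0)^2]$.\qed

\subsection{Proof of Theorem \ref{thm:opt}}

Theorems \ref{thm:limit} and \ref{thm:var}, with the $L^8$ bound above, give $\Var_\pi[F]\to1$ and $\eff_d(\gamma_d)\to\eff(\gamma)$ whenever $\gamma_d\to\gamma\in(0,1]$. Convergence along all such sequences implies that $\eff$ is continuous and that the convergence is uniform on compact subsets of $(0,1]$.

By \eqref{eq:exp} and (A4), $\pi(F^2)$ and $\pi(|m|^2)$ are bounded. Bounding $\alpha$ by one then gives $\mathcal E(F)\le C\gamma$. By \eqref{eq:esjd} and \eqref{eq:sandwich}, both $\eff_d$ and $\eff$ are $O(\gamma)$ near zero, uniformly in large $d$. This proves uniform convergence on $(0,1]$. Since $\eff$ is positive and vanishes at $0^+$, it attains its maximum, and limit points of optimal sequences are maximizers. Theorem \ref{thm:limit} gives the acceptance rate.\qed

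\subsection{Proof of Theorem \ref{thm:product}}

Maximizing $\eff$ is equivalent to maximizing $\mathcal S=2\,\eff/(1+\eff)$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:S}
2\gamma\Phi(-\lambda\bar\sigma/2)\,e^{-\lambda^2\bar\omega^2}\le\mathcal S\le2\gamma\Phi(-\lambda\bar\sigma/2).
\end{equation}
The function $J(u)=u\Phi'(u)/\Phi(-u)$ increases strictly from $0$ to $\infty$. Hence $u_p$ is unique and solves $J(u_p)=2/p$.

(i) Since $\bar\omega\le\bar\sigma\le C$ on $(0,1]$, we have $\mathcal S=\gamma\{1-\Phi'(0)\lambda\bar\sigma(\gamma)+O(\lambda^2)\}$ uniformly. Thus $\gamma^*\to1$ and $a^*\to1$. The maximum is at least $\mathcal S(1)$ and at most $1-\Phi'(0)\lambda\bar\sigma(\gamma^*)+O(\lambda^2)$. Continuity of $\bar\sigma$ and $\eff=\mathcal S/(2-\mathcal S)$ give the expansion.

(ii) Put $u=K\lambda\gamma^{p/2}/2$. By Proposition \ref{prop:product} and \eqref{eq:S}, $(K\lambda)^{2/p}\mathcal S/2$ converges to $(2u)^{2/p}\Phi(-u)$, uniformly on compact subsets of $(0,\infty)$. Since $\bar\sigma^2\ge c\gamma^p$ on $(0,1]$, it is bounded by $(2u)^{2/p}\Phi(-cu)$, which vanishes at $0$ and $\infty$. The maximizers therefore satisfy $u\to u_p$, and both claims follow.

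(iii) Take $h(t)=\cos(Nt)/N$ and let $N\to\infty$. Then $\sum_kc_k^2\le N^{-2}$ and $\sum_kkc_k^2=\E_\varphi[\sin^2(Nt)]\to1/2$. For $\gamma\le1$, the numbers $k\gamma\beta^{k-1}$ and $\binom k2\gamma^2\beta^{k-2}$ are binomial probabilities, and $\eta^2\le\gamma$. Hence $|v_k-2k\eta^2|\le C$ and, uniformly on $(0,1]$,
\[
\bar\sigma^2\to\eta^2,\qquad\bar\omega^2=\sum_{k\ge3}c_k^2(1-\beta^k-k\gamma\beta^{k-1})^2\le N^{-2}.
\]
For fixed $\lambda$, \eqref{eq:S} shows that $\mathcal S\to2\gamma\Phi(-\lambda\eta/2)$ uniformly. The logarithm of this limit has derivative $2-\gamma-J(\lambda\eta/2)$ with respect to $\log\eta$, and this derivative is strictly decreasing. Given $u\in(0,u_1)$, choose $\gamma_0=\min\{1,2-J(u)\}$ and $\lambda=2u/\eta(\gamma_0)$. Then $\gamma_0$ is the unique maximizer of the limit, and $a^*(\lambda)\to2\Phi(-u)$ as $N\to\infty$. These values fill $(a_1,1)$.\qed

\subsection{Proof of Theorem \ref{thm:joint}}

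\emph{Step 1: one coordinate.} Put $A=(1-\epsilon\E_f[h''])^{-1}$ and divide each coordinate by $\sqrt A$. The preconditioner becomes the identity, and $h$ is replaced by $h_\epsilon(t)=h(\sqrt At)-A\E_f[h'']t^2/2$. We keep the notation $f$ for the new marginal. The functions $h_\epsilon$ obey the bounds of (A5) uniformly and converge to $\bar h$ locally uniformly, with three derivatives. Also $f(t)\le Ce^{-t^2/4}$, and $f$ converges to the standard normal density.

For one coordinate, let $x\sim f$ and $y=\beta x+\gamma\epsilon h_\epsilon'(x)+\sqrt{1-\beta^2}\,\xi$, with $\xi$ standard normal. The log acceptance ratio is exactly
\[
r=\epsilon\rho_{h_\epsilon}(x,y)-\tfrac12\epsilon^2\eta^2\{h_\epsilon'(y)^2-h_\epsilon'(x)^2\},
\]
and $\E[e^r]=1$. The bound on $h_\epsilon''$ and the trapezoidal error formula give, for $\gamma\le1$,
\[
|r|\le C\epsilon(1+x^2+\xi^2),\qquad|r|\le C\epsilon\gamma^{3/2}(1+|x|+|\xi|)^C.
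\]
These bounds justify dominated convergence below, including with factors $e^{2|r|}$. If $\gamma\to0$, then $r/(\epsilon\gamma^{3/2})$ tends to $r_*$ of \eqref{eq:rstar}. If $\gamma\to\gamma_0>0$, it tends to $\rho_{\bar h}/\gamma_0^{3/2}$. Both limits are nonzero. By compactness of $[0,1]$, $\E[(e^{r/2}-1)^2]\ge c\epsilon^2\gamma^3$ for all $\gamma\le1$ and all small $\epsilon$.

\emph{Step 2: localization.} Put $u=K\epsilon\sqrt d\,\gamma^{3/2}/2$. The acceptance rate is at most
\[
\E[e^{r/2}]^d=\{1-\tfrac12\E[(e^{r/2}-1)^2]\}^d\le e^{-cu^2}.
\]
By the Cauchy--Schwarz inequality, $\mathcal E(F)\le C\gamma e^{-cu^2/2}$. Since $\Var_\pi[F]\to1$, \eqref{eq:esjd} shows that $\eff_d\to0$ uniformly and that $(K\epsilon\sqrt d)^{2/3}\eff_d\le Cu^{2/3}e^{-cu^2/2}$. It therefore suffices to consider $u\to u_0\in(0,\infty)$, which forces $\gamma\to0$. We must prove that the acceptance rate tends to $a=2\Phi(-u_0)$ and that $\eff_d\sim\gamma a/2$.

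\emph{Step 3: upper bound on the ESS.} Let $r_i$ be the log ratio of coordinate $i$, and let a prime refer to coordinates $2,\dots,d$. Put
\[
\alpha_1=1\wedge e^{r_1},\qquad\alpha'=1\wedge e^{\sum_{i\ge2}r_i},\qquad a'(x')=\E[\alpha'|x'].
\]
Step 1 gives $d\,\E[r^2]\to4u_0^2$ and $d\,\E[(|r|^3+r^4)e^{2|r|}]\to0$. From $\E[e^r]=1$ we get $d\,\E[r]\to-2u_0^2$. Since $r_*$ is odd in $\xi$, we also have $d\,\E[(\E[r|x])^2]\to0$. So, given $x'$, the mean and variance of $\sum_{i\ge2}r_i$ converge in probability to $-2u_0^2$ and $4u_0^2$, and Lyapunov's condition holds in probability. Hence $a'(x')\to a$ in probability. Moreover,
\[
\E[a'(x')^{-2}]\le\E[(\alpha')^{-2}]\le1+\E[e^{-2r}]^{d-1}\le C,
\]
so $\E[1/a'(x')]\to1/a$. Because $|\alpha-\alpha'|\le|r_1|$, the acceptance rate tends to $a$ and $\mathcal E(F)\sim\gamma a$. Now \eqref{eq:esjd} gives $\eff_d\le(1+o(1))\gamma a/2$.

\emph{Step 4: lower bound on the ESS.} We bound the supremum in \eqref{eq:kv} by constructing a flow, as in Thomson's principle. Let $\chi$ be the Stein kernel of $f$, defined by $\chi(t)f(t)=\Cov_f(x,1_{x>t})$. We have $f(t)=\Cov_f\{-(\log f)'(x),1_{x>t}\}$, and $-(\log f)'$ has slope between $1-C\epsilon$ and $1+C\epsilon$. Increasing functions of $x$ have nonnegative covariance, so $\chi=1+O(\epsilon)$ uniformly. With $q_1$ the proposal for the first coordinate, put
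\[
j=\bar F(x_1)-\chi(x_1)\,\partial_{x_1}\log q_1(y_1|x_1)=\bar F(x_1)-\chi(x_1)\frac{\{\beta+\gamma\epsilon h_\epsilon''(x_1)\}\xi_1}{\sqrt{1-\beta^2}}.
\]
Then $\E[j|x_1]=\bar F(x_1)$. Since $jfq_1=-\partial_{x_1}(\chi fq_1)$, we also have $\E[j|y_1]=0$. The pair $(x_1,y_1)$ is independent of $(x',y')$, so for every $g\in L^2(\pi)$,
\[
\pi(\bar Fg)=\E\Big[j\,\frac{\alpha'}{a'(x')}\{g(x)-g(y)\}\Big].
\]
The Cauchy--Schwarz inequality and $\alpha\ge\alpha_1\alpha'$ yield
\[
\pi(\bar Fg)^2\le2\,\mathcal E(g)\,\E[j^2/\alpha_1]\,\E[1/a'(x')].
\]
Dominated convergence gives $2\gamma\E[j^2/\alpha_1]\to1$. By \eqref{eq:kv}, $\sigma_F^2\le(2+o(1))/(\gamma a)$, which matches the bound of Step 3.\qed

\end{document}
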